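# Primal Dual Gives Scalable Online Algorithms for Unrelated Machines with Sleep States

Claude

*Autonomous unpublished manuscript*

## Abstract

Processors save energy by slowing down and by going to sleep. For weighted flow time plus energy on unrelated machines, earlier competitive algorithms handled only the first mechanism. We handle both. For $n$ jobs on $m$ unrelated machines, each with its own power function, static power and wake-up cost, we give a randomized $(1+\epsilon)$-speed algorithm that is $O(\frac1\epsilon\log n\log(m\sigma))$-competitive against an oblivious adversary. Here $\sigma$ is 2 plus the largest ratio of a static power to a job weight. Jobs are dispatched on arrival and never migrate. With $K$ sleep states per machine, $\log n$ becomes $K+\log n$. For power functions $s^\alpha$ with $\alpha\ge2$, no extra speed is needed and $1/\epsilon$ becomes $\alpha/\log\alpha$.

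For one sleep state, constant $\epsilon$ or $\alpha$, polynomially related $m$ and $n$, and $\sigma\le\mathrm{poly}(m)$, known lower bounds for set cover show that the ratio is optimal up to an $O(\log\log n)$ factor. We also prove a lower bound of $\Omega(\log\sigma/(\log\log\sigma)^2)$ when weights depend on the machine, even at speed 2.

## 1 Introduction

A processor can save energy in two ways. It can run slowly, because its dynamic power is a convex function of its speed. It can also go to sleep, because it draws *static power* whenever it is awake, although each *wake-up* then costs energy. The two mechanisms pull in opposite directions. Speed scaling rewards spreading work over time and over machines, while sleeping rewards concentrating it.

A standard way to weigh energy against quality of service is to minimize the sum of energy and weighted *flow time*, where a job's flow time runs from its release to its completion. With speed scaling alone, this online problem is well understood even on *unrelated* machines, where the volume and weight of a job depend on the machine. Devanur and Huang [12] gave a ratio of $O(\alpha/\log\alpha)$ for the power function $s^\alpha$. For arbitrary power functions they gave a *scalable* algorithm: it is $O(1/\epsilon)$-competitive when its machines are $1+\epsilon$ times faster than those of the optimum.

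Their approach rests on convexity, which wake-up costs destroy. To our knowledge, flow time plus energy with sleep states has been treated only on one machine or on identical machines. We give algorithms for unrelated machines. They are new even when all speeds are fixed.

**One sleep state.** Let $\sigma=2+\max_{i,j}g_i/w_{ij}$, where $g_i$ is the static power of machine $i$ and $w_{ij}$ is the weight of job $j$ on it. We give a randomized $(1+\epsilon)$-speed $O(\frac1\epsilon\log n\log(m\sigma))$-competitive algorithm. It allows power functions that depend on both the machine and the job, and it needs no advance knowledge of $n$ or $\sigma$. In the bound, $n$ can be replaced by 2 plus the largest ratio of a wake-up cost to the cost of running one job. Thus, for fixed hardware and a fixed range of jobs, the ratio does not grow with the length of the input.

**Several sleep states.** With up to $K$ sleep states per machine, the ratio is $O(\frac1\epsilon(K+\log n)\log(m\sigma))$. Both results hold without extra speed for power functions of bounded growth.

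**Lower bounds.** The problem contains online set cover. Randomization is therefore necessary, and the factor $\log n\log m$ is optimal up to doubly logarithmic terms. We show that $\log\sigma$ is also necessary up to such terms. In particular, with the machine-dependent weights of [12], no ratio polylogarithmic in $m$ and $n$ alone is possible.

These lower bounds concern the factors separately. We do not show that $1/\epsilon$ must multiply the logarithms, or that $\sigma$ is needed when weights are independent of the machine. All randomized guarantees are against an oblivious adversary.

**Table 1: Competitive ratios for weighted flow time plus energy on unrelated machines**

| | $(1+\epsilon)$-speed | No extra speed, power $s^\alpha$, $\alpha\ge2$ |
|---|---|---|
| No wake-up costs [12] | $O(\frac1\epsilon)$ | $O(\frac{\alpha}{\log\alpha})$ |
| One sleep state (Thm. 2.1, 4.1) | $O(\frac1\epsilon\log n\log(m\sigma))$ | $O(\frac{\alpha}{\log\alpha}\log n\log(m\sigma))$ |
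| $K$ sleep states (Thm. 3.1, 4.1) | $O(\frac1\epsilon(K+\log n)\log(m\sigma))$ | $O(\frac{\alpha}{\log\alpha}(K+\log n)\log(m\sigma))$ |

**Techniques and proof overview.** Choosing which machines to wake is a covering problem. Online algorithms for covering with capacities typically overload machines by a logarithmic factor. Here that would mean logarithmic extra speed, or a logarithm raised to the power $\alpha$ in the energy. We can afford only an $\epsilon$ fraction of extra capacity.

We cut each machine's time into *slots*, so that staying awake for a slot costs as much as one wake-up. A slot that we have not committed to runs a *trial*: a simulated queue that accepts copies of the jobs it could serve cheaply and collects payments from them. Once the payments cover a wake-up, a new trial starts, with twice the probability of being *live*, that is, available to real jobs. The payments and the simulated backlogs form a dual solution. Prices never depend on which trials are live, so the random sampling faces an oblivious input.

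A job accepted by enough trials may be *diverted* to a live one. Each live trial receives it with probability only $O(\epsilon)$, so all diverted work fits into an $O(\epsilon)$ share of each machine. A diverted job contributes its whole price to the dual, whereas another job may contribute only an $\epsilon$ fraction. This pays for the thinning, and we lose $1/\epsilon$ only once.

All queues are simulated as if the machines never slept. A real machine makes up the work it missed in reverse order of release, using another $O(\epsilon)$ share of its capacity. With several sleep states the slots form trees, and we correlate the sampling along each tree.

**Related work.** Scalable algorithms for flow time on unrelated machines are due to Chadha et al. [9] and Anand et al. [4]. Speed scaling on heterogeneous machines was treated in [13, 4, 12].

Irani et al. [14] combined speed scaling with a sleep state, and Augustine et al. [5] studied several sleep states; see the survey [1]. For flow time plus energy with sleep states, Lam et al. [17] handled one machine with unit weights. Nguyen [20] obtained $O(\alpha/\log\alpha)$ on one machine with weights, and observed that the model is unlikely to have a convex formulation. Chan et al. [10, 11] handled identical machines.

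Three neighboring problems each capture part of ours. Right-sizing of heterogeneous data centers [2] has no queue of waiting jobs. Set cover with delay [7] has no processing times. In load balancing with startup costs [6, 8], a machine is bought once and there are no release times.

We borrow several ideas. Lemma 2.1 is essentially from [4]. Doubling followed by logarithmic oversampling comes from online set cover [3], and aligned slots come from the parking permit problem [19]. Partially and fully opened machines are treated separately in [8]. Kesselheim et al. [15] activate a machine at a random threshold on the number of jobs it could have accepted, which is the closest precursor of our trials.

## 2 Weighted flow time plus energy with one sleep state

**Input:** There are $m$ machines. Machine $i$ has static power $g_i\ge0$ and wake-up energy $c_i\ge0$. There are $n\ge2$ jobs, numbered in order of their release times $r_j\ge0$. On machine $i$, job $j$ has a weight $w_{ij}>0$ and a set of *modes* $(p,e)$, where $p>0$ is a processing time and $e\ge0$ is a dynamic energy. This set may be empty on some machines, but not on all.

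**Output:** A machine and a mode for each job, a preemptive schedule, and the times at which each machine is awake.

**Constraints:** Machines start asleep and work only while awake. Job $j$ must receive $p$ units of processing on its machine after time $r_j$. As usual with free preemption, a machine may divide its time among several jobs.

**Objective:** Minimize $\sum_j(w_{ij}(C_j-r_j)+e_j)$, where $i$ is the machine of job $j$ and $C_j$ is its completion time, plus $g_i$ per unit of time that machine $i$ is awake, plus $c_i$ per wake-up of machine $i$.

Online, job $j$ is revealed at time $r_j$. A $(1+\epsilon)$-speed algorithm runs every mode $1+\epsilon$ times faster at the same power.

A job of volume $v$ under a convex power function $f$ has the modes $(v/s,\,vf(s)/s)$. By Jensen's inequality, nothing is lost by giving each job a constant speed. We assume throughout that the minimum of $e+ap$ over a nonempty set of modes is attained for each $a>0$. This holds for finitely many speeds and for continuous superlinear $f$.

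Write $\hat e=e+g_ip$, and let $\ell_{ij}=\min(\hat e+w_{ij}p)$ be the cost of running $j$ alone on an awake machine $i$. Put
$$N=2+\min\{n,\ \max_{i,j}c_i/\ell_{ij}\}.$$

**Theorem 2.1.** *For every $\epsilon\in(0,1]$ there is a randomized $(1+\epsilon)$-speed algorithm that dispatches jobs on arrival and has expected cost $O(\frac1\epsilon\log N\log(m\sigma))\cdot\mathrm{OPT}$. The modes it chooses always satisfy $\sum_j\hat e_j=O(\log(m\sigma))\cdot\mathrm{OPT}$.*

Throughout, $\delta=\epsilon/3$.

### 2.1 Queues and slots

A *queue* is a simulated machine that never sleeps. It receives jobs in order of release, and always runs the job with the largest ratio of weight $w_k$ to remaining time $p_k(t)$. Let $W(t)$ be the total weight of its unfinished jobs. For a job of weight $w$ and length $p$ released at time $r$, define
$$\mathrm{inc}=wp+\sum_k\min\{w\,p_k(r),\ w_k\,p\},$$
where $k$ ranges over the unfinished jobs already in the queue. A queue of speed $s$ is treated by dividing all lengths by $s$.

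**Lemma 2.1.** *The weighted flow time $\int W(t)\,dt$ of a queue equals the sum of $\mathrm{inc}$ over the jobs inserted. Moreover, whether or not a given job is inserted, and whatever is inserted later,*
$$\mathrm{inc}\le wp+w(t-r)+pW(t)\qquad\text{for all }t\ge r.$$

*Proof.* Let $\Phi(t)=\sum_kw_kp_k(t)+\sum_{\{k,l\}}\min\{w_kp_l(t),w_lp_k(t)\}$. An insertion raises $\Phi$ by $\mathrm{inc}$. While $k$ runs, the minimum for each pair $\{k,l\}$ is $w_lp_k(t)$, so $\Phi$ falls at rate $W(t)$. This proves the first claim.

For the second, split the jobs $k$ according to whether they finish by time $t$. Those that do have $\sum p_k(r)\le t-r$. The others have total weight at most $W(t)$. ∎

Cut the time of machine $i$ into consecutive half-open *slots* of length $\tau_i=c_i/g_i$. Each such slot $u$ has *cost* $c_u=c_i$. If $c_i=0$ there are no slots, and if $c_i>0=g_i$ there is one infinite slot. For a set $S$ of times, let $H_i(S)$ be the total cost of the slots that meet $S$.

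**Lemma 2.2.** *(a) If machine $i$ is awake during $S$, it spends at least $H_i(S)/4$ on static power and wake-ups.*

*(b) Suppose it must work during a finite union $S$ of intervals, whose starting times form the set $S^0$. There is an online sleeping rule that spends at most $4H_i(S^0)+4g_i|S|$ on static power and wake-ups.*

*Proof.* Both claims are immediate if $c_i=0$, so let $c_i>0$.

(a) A maximal awake interval $I$ meets at most $|I|/\tau_i+2$ slots. Their cost is at most $g_i|I|+2c_i$.

(b) After working, stay awake until the current slot ends. This costs at most $2H_i(S)$. If a slot meets $S$, then it or its predecessor meets $S^0$, or else its predecessor lies inside $S$. Hence $H_i(S)\le2H_i(S^0)+g_i|S|$. ∎

### 2.2 Trials and the dual

Each machine $i$ has a *main queue* of speed $1+\delta$, with unfinished weight $W_i(t)$. Its *quote* $Q_{ij}$ for job $j$ is the minimum of $\hat e+\mathrm{inc}$ over the modes, or $\infty$ if there are none. Let $F=\sum_i\int W_i(t)\,dt$.

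A *trial* $T$ belongs to a slot, whose cost we denote by $c_T$. It has a fixed *mass* $x_T\ge0$ and its own unit-speed queue, initially empty, with unfinished weight $W_T(t)$. For a job released before the slot ends, let $r'$ be the later of $r_j$ and the start of the slot. The trial's quote is
$$q_{Tj}=w_{ij}(r'-r_j)+\min_{(p,e)}(\hat e+\mathrm{inc}),$$
with $\mathrm{inc}$ evaluated at time $r'$.

If $T$ *accepts* $j$, a copy of $j$ enters its queue at time $r'$ in the minimizing mode. The trial also receives a *payment* $\gamma_{Tj}$ with $q_{Tj}\le\gamma_{Tj}\le c_T$. For jobs it does not accept, $\gamma_{Tj}=0$.

A trial *ends* once its payments total at least $c_T$. It then accepts no more jobs, though its queue runs until it is empty. If $C_j^T$ denotes completion time in this queue, Lemma 2.1 gives
$$\sum_{j\text{ accepted}}\big(\hat e_j+w_{ij}(C_j^T-r_j)\big)\le\sum_j\gamma_{Tj}\le2c_T.\tag{2.1}$$

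For a job $j$, a mode $(p,e)$ on machine $i$ and a time $t\ge r_j$, write $\phi=\hat e+w_{ij}p+w_{ij}(t-r_j)$. By Lemma 2.1,
$$Q_{ij}\le\phi+\frac{p}{1+\delta}W_i(t),\qquad q_{Tj}\le\phi+pW_T(t),\tag{2.2}$$
the second whenever the slot of $T$ contains $t$.

The algorithm gives each job a *price* $a_j$ such that, for all $i$, all modes and all $t\ge r_j$,
$$a_j\le3\phi+\frac{p}{1+\delta}W_i(t)+2\sum_{T\ni(i,t)}\big(pW_T(t)+\gamma_{Tj}\big).\tag{2.3}$$
The sum is over all trials of slots of machine $i$ that contain $t$. Up to constants, this is the dual constraint of the time-indexed linear program with one opening variable per slot. The next lemma is the form of weak duality that we need.

**Lemma 2.3.** *If (2.3) holds and every slot has at most $Z$ trials, then*
$$\sum_ja_j-\frac{F}{1+\delta}\le D:=(6+32Z)\,\mathrm{OPT}.$$

*Proof.* Suppose the optimum processes $j$ at rate $\rho_j(t)$ in mode $(p,e)$ on machine $i$. Multiply (2.3) by $\rho_j(t)/p$, integrate over $t$, and sum over $j$.

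Both $p$ and $t-r_j$ are at most the flow time of $j$, so the terms $3\phi$ contribute at most $6\,\mathrm{OPT}$. The rates on a machine sum to at most 1, so the terms with $W_i$ contribute at most $F/(1+\delta)$.

A trial contributes only if the optimum is awake in its slot. By (2.1), it then contributes at most $2(\int W_T+\sum_j\gamma_{Tj})\le8c_T$. By Lemma 2.2(a), these slots cost at most $4\,\mathrm{OPT}$ in total. ∎

### 2.3 The algorithm

Every slot is either *closed* or *open*. A closed slot has one current trial. Initially all slots are closed, with trials of mass 0. In addition to its main queue, each machine has a *side queue* of speed $\delta$.

Each slot $u$ draws an independent uniform number $\theta_u\in[0,1]$. Its successive trials are given consecutive subintervals of $[0,1]$, with lengths equal to their masses. A trial is *live* if its subinterval contains $\theta_u$. The subintervals fit, because the masses will at least double each time and never exceed $1/2$. In this section, a trial is called *usable* exactly when it is live.

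Set $\lambda=2$ and $\Lambda=6$; Section 3 changes these two values. Let $\sigma_j$ be the value of $\sigma$ over the first $j$ jobs. Let $\nu_j$ be one more than the largest number of jobs accepted by any single trial before $j$ arrives. Define
$$\eta=\frac{\delta}{2\Lambda},\qquad M_j=m\sigma_j,\qquad L_j=8\lambda\ln(\nu_j+1),\qquad Y_j=L_j+\frac{\lambda}{\eta}.$$

The algorithm is shown in Figure 1. It gives each job an *alarm* $d_j\ge r_j$, the latest time until which the job lets its machine stay idle.

> **Figure 1: The algorithm for one sleep state**
>
> **Pricing.** When $j$ arrives, let $t_i$ be the first time at or after $r_j$ in an open slot of machine $i$, or $\infty$ if there is none. Put $b_{ij}=\min\{c_i,\,w_{ij}(t_i-r_j)\}$ and $P_j=\min_i(Q_{ij}+b_{ij})$.
>
> A current trial $T$ on machine $i$, whose slot ends after $r_j$, has key $Q_{ij}+q_{Tj}$. Add the trials with key below $P_j$ to a set $A_j$ in increasing order of key, and let $X_j$ be the total mass of $A_j$. If $X_j$ reaches $Y_j$, stop and let $a_j$ be the last key. Otherwise let $a_j=P_j$. Every $T\in A_j$ accepts $j$, with payment $a_j-Q_{ij}$.
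>
> **Job assignment.** Let $\pi_j=0$ if $X_j<L_j$, and $\pi_j=\min\{1,\eta X_j/\lambda\}$ otherwise. Using a fresh coin, *divert* $j$ with probability $\pi_j$.
>
> 1. If $j$ is not diverted, insert it in the main queue of a machine $i$ attaining $P_j$, in the mode attaining $Q_{ij}$. Put $b_j=b_{ij}$. Set $d_j=r_j$ if $b_j=c_i$, and $d_j=t_i$ otherwise.
> 2. If $j$ is diverted and at least $X_j/\lambda$ trials in $A_j$ are usable, pick one of these uniformly. Let $d_j$ be the time at which $j$ enters that trial's queue.
> 3. Otherwise $j$ is *stranded*. Pick $T\in A_j$ with probability $x_T/X_j$, and set $d_j=r_j$.
>
> In cases 2 and 3, insert $j$ at time $r_j$ in the side queue of the picked trial's machine, in the mode it has in that trial.
>
> **Slot update.** If $T$ has just ended, let $x'=2x_T+1/M_j$. If $x'\le1/2$, start a new trial of mass $x'$ in its slot. Otherwise open the slot.
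>
> **Processing.** A real machine starts a *working period* at the alarm of any unfinished job, unless it is already working. The period ends when it has no unfinished job. Between periods it follows Lemma 2.2(b).
>
> During a period, each unfinished job is processed at the rate it currently has in the main or side queue. The *arrears* of a job are the processing it received there before the period began. An additional rate $\delta$ makes up the arrears, latest release first. Any remaining capacity goes to any unfinished job.

The rates fit because $(1+\delta)+\delta+\delta=1+\epsilon$. The payments are valid because $Q_{ij}+q_{Tj}\le a_j\le Q_{ij}+c_i$. If the scan stops early then $\pi_j=1$, so a job that is not diverted has $a_j=Q_{ij}+b_j$.

An accepting trial has $q_{Tj}\le c_i$, so its slot meets $[r_j,r_j+c_i/w_{ij}]$. Each machine has at most $\sigma_j$ such slots, and therefore $|A_j|\le M_j$. Also, $\mathrm{inc}$ is a minimum of at most $n+1$ linear functions of $p$. So the algorithm runs in time polynomial in $n$, $m$ and $\sigma$, given a routine that minimizes $e+ap$.

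Call the prices, the main queues, the trials and the set of diverted jobs the *virtual run*. It depends only on the input and the diversion coins. In particular, **the virtual run is independent of the numbers $\theta_u$**.

### 2.4 Competitive ratio

**Lemma 2.4.** *Constraint (2.3) always holds, and every slot has at most $Z=1+\log_2(m\sigma)$ trials.*

*Proof.* Fix $j$, $i$ and $t\ge r_j$. If $c_i=0$, or if the slot containing $t$ is open when $j$ arrives, then $a_j\le Q_{ij}+w_{ij}(t-r_j)$.

Otherwise let $T$ be that slot's current trial. If $T\in A_j$, then $a_j=Q_{ij}+\gamma_{Tj}$. If not, its key is at least $a_j$, so $a_j\le Q_{ij}+q_{Tj}$. In each case (2.2) gives (2.3).

For $z\ge2$, the $z$-th trial of a slot has mass at least $2^{z-2}/(m\sigma)$ and at most $1/2$. This bounds $z$. ∎

Thus $D=O(\log(m\sigma))\,\mathrm{OPT}$. By Lemma 2.1, the quotes of the jobs inserted in main queues add up to $F$ plus their energies $\hat e_j$. Lemma 2.3 therefore says that, for every outcome,
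$$\sum_{j\text{ diverted}}a_j+\sum_{j\text{ not diverted}}(\hat e_j+b_j)+\frac{\delta}{1+\delta}F\le D.\tag{2.4}$$
It follows that $F\le\sum_ja_j\le2D/\delta$. A diverted job has $\hat e_j\le a_j$ and $w_{ij}(d_j-r_j)\le a_j$, and any other job has $w_{ij}(d_j-r_j)\le b_j$. Hence
$$\sum_j\hat e_j\le D,\qquad\sum_jw_{ij}(d_j-r_j)\le D.\tag{2.5}$$

The remaining costs will be charged to
$$B=\sum_Tx_Tc_T+\sum_{u\text{ open}}c_u.$$

**Lemma 2.5.** *If $L\ge1$ is a number that always bounds every $L_j$, then $\mathbb E[B]=O((L+\Lambda)D/\delta)$.*

*Proof.* A trial that ends adds at most $2x'c_T$ to $B$, and it has collected payments of at least $c_T$. Since $M_j$ is nondecreasing, $\gamma_{Tj}\le a_j$ and $|A_j|\le M_j$, we get
$$B\le2\sum_j\sum_{T\in A_j}\Big(2x_T+\frac1{M_j}\Big)\gamma_{Tj}\le4\sum_j(X_j+1)\,a_j.\tag{2.6}$$

The scan ensures $X_j\le Y_j+1$. Together with the definition of $\pi_j$, this gives $X_j\le L+1+(\lambda/\eta)\pi_j$. By (2.4),
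$$\mathbb E\Big[\sum_j\pi_ja_j\Big]=\mathbb E\Big[\sum_{j\text{ diverted}}a_j\Big]\le D.$$
Therefore $\mathbb E[B]\le8(L+2)D/\delta+8\lambda\Lambda D/\delta$. ∎

**Lemma 2.6.** *The total weighted flow time $F'$ of the side queues satisfies $\mathbb E[F']\le2\,\mathbb E[B]$.*

*Proof.* Put $y_T=\mathbf 1[T\text{ live}]+x_T$. Conditioning on the virtual run shows that $\mathbb E[\sum_Ty_Tc_T]\le2\,\mathbb E[B]$.

We first bound the overlap between trials. If $g_i>0$, then (2.1) shows that the jobs of a trial have total length at most $2c_T/g_i$, which is at most two slot lengths. They all enter its queue during its slot. So the queue is busy only in that slot and the next two. If $g_i=0$ there is only one slot. The values $y_T$ within a slot sum to at most 2. Hence, on each machine and at each time,
$$\sum_{T\text{ busy}}y_T\le\Lambda.\tag{2.7}$$

Now condition on all the variables that determine liveness, and on the random choices made for jobs before $j$. The probability that $j$ is diverted and picks a given $T\in A_j$ is at most $\eta y_T$. Indeed, in case 2 it is at most $\pi_j\lambda/X_j\le\eta$ and $T$ must be live. In case 3 it is $\pi_jx_T/X_j\le\eta x_T$.

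Let $I_{Tj}$ be the value of $\mathrm{inc}$ in the side queue if $j$ picks $T$. It is determined by the conditioning, so
$$\mathbb E[F']\le\eta\,\mathbb E\Big[\sum_Ty_T\sum_{j:\,T\in A_j}I_{Tj}\Big].$$

Let $W_i'$ be the actual unfinished weight of the side queue. Lemma 2.1 gives $I_{Tj}\le w_{ij}p/\delta+w_{ij}(t-r_j)+pW_i'(t)/\delta$. Average this over the times at which the queue of $T$ runs $j$, sum over $j$, and use (2.1):
$$\sum_{j:\,T\in A_j}I_{Tj}\le\frac{4c_T}{\delta}+\frac1\delta\int_{T\text{ busy}}W_i'(t)\,dt.$$

With (2.7) this yields $\mathbb E[F']\le\frac\eta\delta\big(8\,\mathbb E[B]+\Lambda\,\mathbb E[F']\big)$. Since $\eta/\delta=1/(2\Lambda)$, we get $\mathbb E[F']\le8\,\mathbb E[B]/\Lambda$. ∎

**Lemma 2.7.** *Let $S_i^0$ be the set of times at which working periods start on machine $i$. Then $\mathbb E[\sum_iH_i(S_i^0)]=O(D+\mathbb E[B])$.*

*Proof.* Condition on the virtual run. Every time in $S_i^0$ is an alarm. In case 1, the alarm lies in an open slot or $b_j=c_i$. In case 2, it lies in a slot with a live trial. These cases contribute at most $B+D$ in expectation.

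It remains to treat stranded jobs. The trials in $A_j$ belong to distinct slots, so they are live independently. The expected number that are usable is $X_j=2X_j/\lambda$. A diverted job has $X_j\ge L_j\ge1$. By the Chernoff bound, it is stranded with probability at most
$$e^{-X_j/(4\lambda)}\le(\nu_j+1)^{-2}.\tag{2.8}$$
It then picks $T$ with probability at most $x_T$. The $k$-th job accepted by $T$ has $\nu_j\ge k$. So in expectation stranded jobs contribute at most $\sum_Tx_Tc_T\sum_{k\ge1}(k+1)^{-2}\le B$. ∎

**Lemma 2.8.** *The real weighted flow time is at most $F+F'+3D/\delta$.*

*Proof.* A job released during a working period finishes no later than it does in its main or side queue.

Otherwise, let the next period start at time $t\le d_j$. The jobs released at or after $r_j$ have total arrears at most $(1+2\delta)(t-r_j)\le2(t-r_j)$. So the arrears of $j$ are made up by time $t+2(t-r_j)/\delta$. The job is complete once this has happened and it has finished in its queue. Its real flow time is therefore at most its flow time in the queue plus $3(d_j-r_j)/\delta$. Now apply (2.5). ∎

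*Proof.* [Theorem 2.1] Every payment is at least $\ell_{ij}$, so (2.1) gives $\nu_j\le2N$. We may thus take $L=O(\log N)$.

By (2.5), the dynamic energy plus the static energy spent while working is at most $D$. Lemma 2.2(b) and Lemmas 2.6–2.8 then bound the expected total cost by $O(D/\delta+\mathbb E[B])$. By Lemma 2.5 this is
$$O\big((L+\Lambda)D/\epsilon\big),\tag{2.9}$$
as required. The claim about modes is (2.5). ∎

**Remark 2.1.** If all wake-up costs are zero, there are no trials and the ratio is $O(1/\epsilon)$. This recovers the scalable bound of [12] up to a constant.

## 3 Several sleep states

Now each machine has an awake state 0 and at most $K$ sleep states. When discussing a single machine we drop its index and write $K$ for its own number of sleep states. Its states have powers $g_0>\dots>g_K=0$ and wake-up energies $0=c_0<c_1<\dots<c_K$. It starts in state $K$. It may move to a deeper state for free, or return from state $k$ to state 0 at cost $c_k$. We define $\hat e$ and $\sigma$ using $g_0$.

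**Theorem 3.1.** *For every $\epsilon\in(0,1]$ there is a randomized $(1+\epsilon)$-speed algorithm that dispatches jobs on arrival and has expected cost $O(\frac1\epsilon(K+\log n)\log(m\sigma))\cdot\mathrm{OPT}$. The modes it chooses always satisfy $\sum_j\hat e_j=O(\log(m\sigma))\cdot\mathrm{OPT}$.*

### 3.1 Nested slots

Round all positive $g_k$ and $c_k$ up to powers of two. Then repeatedly delete a state if another state is at least as good in both respects. States 0 and $K$ survive, and the optimum at most doubles. We may therefore assume that both sequences are strictly monotone and that their positive terms are powers of two.

For $1\le k\le K$, the slots of *level* $k$ have length $\tau_k=c_k/g_{k-1}$ and cost $c_k$. Each lies inside one slot of every higher level; these are its *ancestors*. Put $\tau_{K+1}=\infty$. The function $H$ now counts slots of all levels.

**Lemma 3.1.** *Lemma 2.2 holds for these slots, with $g_0$ in place of $g_i$.*

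*Proof.* (a) Consider a maximal interval $I$ during which the state is less than $k$. It begins with a wake-up from a state at least $k$. The level-$k$ slots that meet it cost at most $g_{k-1}|I|+2c_k$. Summed over $k$, time in state $k'$ is charged at rate $\sum_{k>k'}g_{k-1}\le2g_{k'}$. A wake-up from state $k'$ is charged $\sum_{k\le k'}2c_k\le4c_{k'}$.

(b) When idle, use the deepest state $k$ such that the current level-$k$ slot has seen no work, or state 0 if there is none. State $k-1$ is then used only inside level-$k$ slots that meet $S$. Wake-ups from state $k$ also occur only in such slots, at most once in each. So the cost is at most $2H(S)$. The argument of Lemma 2.2, applied at each level, gives $H(S)\le2H(S^0)+\sum_kg_{k-1}|S|\le2H(S^0)+2g_0|S|$. ∎

### 3.2 The algorithm

A job now needs a slot at some level together with all its ancestors. Each slot therefore runs two sequences of trials, one for each role it may play. Let $\mu$ be the largest power of two that is at most $1/(2m)$. Set
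$$M_j=\sigma_j/\mu,\qquad\nu_j=j,\qquad\lambda=72,\qquad\Lambda=33K,$$
where $K$ in $\Lambda$ is the maximum over machines. Define $\eta$, $L_j$ and $Y_j$ as before.

**Stem trials.** A slot $u$ has a *height* $h_u$, which passes through the values $0,\mu,2\mu,4\mu,\dots,1$. While $h_u<1$, the slot has a current *stem trial* of mass $h_u$. When that trial ends, the height moves to its next value. The slot is *open* when $h_u=1$.

**Leaf trials.** The *ceiling* of a slot is the least height of its ancestors, or 1 for a slot of level $K$. Every slot always has a current *leaf trial*, initially of mass 0. When a leaf trial of mass $x$ ends at job $j$, its successor has mass $2x+1/M_j$. Whenever the ceiling rises, the current leaf trial is *retired*: it accepts no more jobs, and is replaced by a new one of half its mass. Thus each leaf trial has a fixed ceiling. The halving will pay for sampling afresh under the new ceiling.

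> **Figure 2: Pricing and alarms for several sleep states**
>
> **Offer of machine $i$ at budget $b$.** The *window* is $[r_j,\,r_j+b/w_{ij}]$. If $b\ge c_K$, the machine is *ready*. Otherwise let $\kappa$ be the least level with $c_\kappa>b$ and $\tau_{\kappa+1}>b/w_{ij}$.
>
> Group the level-$\kappa$ slots that meet the window by their parent, using a single group if $\kappa=K$. There are at most two groups. For a group $G$, let $h$ be its ceiling. Call a current leaf trial in $G$ *cheap* if $q_{Tj}\le b$, and let $x(G)$ be the total mass of the cheap trials.
>
> (i) If $x(G)<h/2$, offer the cheap trials.
>
> (ii) If $x(G)\ge h/2$ and $h<1$, take an ancestor of height $h$. Offer its stem trial if its quote is at most $b$.
>
> (iii) If $x(G)\ge1/2$ and $h=1$, the machine is ready.
>
> **Pricing.** Scan the pairs $(i,b)$ with $b\in\{\ell_{ij},2\ell_{ij},4\ell_{ij},\dots\}$ in increasing order of $Q_{ij}+b$. If machine $i$ is ready, stop. Otherwise its offer replaces its previous offer, and $b$ becomes its *standing budget*. Also stop if the standing offers have total mass at least $Y_j$.
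>
> Let $a_j=Q_{ij}+b$ for the last pair scanned. Let $A_j$ be the union of the standing offers. Each trial in $A_j$ accepts $j$ and is paid the standing budget of its machine.
>
> **Assignment and alarms.** Diversion and processing are as in Figure 1. A job that is not diverted goes to the main queue of the ready machine, and $b_j$ is the budget at which it was ready. A diverted job uses the standing budget of the machine it picks. In all cases, $d_j$ is the right end of the corresponding window.

Payments are valid because every offered trial has level at least $\kappa$. An offer has mass at most 1, so $X_j\le Y_j+1$.

A leaf trial with ceiling $h$ accepts jobs only if its mass is below $h/2$, which forces $h\ge\mu$. So no leaf trial has mass above twice its ceiling. Within a slot, the masses of successive leaf trials with ceiling $h$ at least double. They therefore sum to at most $4h$.

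**Sampling.** Each machine independently draws $\xi$, with $\Pr[\xi=h]=h/2$ for $h\in\{\mu,2\mu,\dots,1\}$. With the remaining probability, none of its trials is live. A stem trial is live if its mass is $\xi$. In each slot $u$, the leaf trials with ceiling $\xi$ receive consecutive subintervals of $[0,1]$ of lengths $x_T/(4\xi)$, and the one containing $\theta_u$, if any, is live. Given the virtual run, every trial is live with probability at most $x_T$.

A leaf trial in $A_j$ is usable if it is live. A stem trial in $A_j$ is usable if it is live and a cheap trial of a group that offered it is also live.

### 3.3 Competitive ratio

**Lemma 3.2.** *Constraint (2.3) holds, and every slot has $O(\log(m\sigma))$ trials. Moreover, $B\le4\sum_j(X_j+1)a_j$, and (2.7) holds.*

*Proof.* Fix $j$, $i$ and $t\ge r_j$. If machine $i$ has no standing budget, then $a_j\le Q_{ij}+\ell_{ij}$. Otherwise its standing budget $b$ satisfies $a_j\le Q_{ij}+2b$.

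If $t$ lies beyond the window, then $b\le w_{ij}(t-r_j)$. If not, $t$ lies in a slot of a group in case (i) or (ii). In case (i), let $T$ be the current leaf trial of that slot. In case (ii), let $T$ be the chosen stem trial. Either way, the slot of $T$ contains $t$, and either $q_{Tj}>b$ or $\gamma_{Tj}=b$. In all cases (2.2) gives (2.3).

A slot has $O(\log(1/\mu))$ stem trials, and its ceiling rises $O(\log(1/\mu))$ times. Just after its first leaf trial ends, its leaf mass is at least $\mu/\sigma$. That mass at least doubles whenever a trial ends, halves at each retirement, and never exceeds 2. So the slot has $O(\log(m\sigma))$ leaf trials.

A trial that ends adds at most $(2x_T+\mu)c_T$ to $B$ if it is a stem trial, and at most $(2x_T+1/M_j)c_T$ if it is a leaf trial. Retirements add geometric series, which at most double this total. On each machine, a job is accepted by at most two stem trials. It is accepted by at most $b/(w_{ij}\tau_\kappa)+2\le\sigma_j$ leaf trials. So the terms $\mu$ and $1/M_j$ sum to at most 2 over $A_j$. Charging to payments as in (2.6) gives the bound on $B$.

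Finally, a slot has at most two live trials. Its stem trials have total mass at most 1, and its leaf trials have total mass at most $\sum_h4h\le8$. So its values $y_T$ sum to at most 11. A level-$k$ trial holds jobs of total length at most $2c_k/g_0\le2\tau_k$. Thus at most three slots per level have busy trials at any time, which gives (2.7). ∎

**Lemma 3.3.** *Given the virtual run, a diverted job $j$ is stranded with probability at most $(j+1)^{-2}$.*

*Proof.* Consider a group with ceiling $h$ that offers mass $x>0$. Given $\xi=h$, its cheap trials are live independently. So the group supplies a usable trial with probability at least
$$\frac h2\big(1-e^{-x(G)/(4h)}\big)\ge\frac h2\cdot\frac89\min\Big\{\frac{x(G)}{4h},\frac18\Big\}\ge\frac{x}{18}.$$
Here $x=x(G)$ in case (i), and $x=h$ in case (ii).

One group accounts for at least half of a machine's offer, and machines are independent. The number of machines with a usable trial is therefore a sum of independent indicators, with mean at least $X_j/36=2X_j/\lambda$. So (2.8) applies. ∎

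**Lemma 3.4.** $\mathbb E[\sum_iH_i(S_i^0)]=O(D+\mathbb E[B])$.

*Proof.* Condition on the virtual run. For a slot $u$, put
$$z_u=\mathbf 1[u\text{ open}]+\sum_{T\text{ of }u}\big(\mathbf 1[T\text{ live}]+2x_T\big).$$
Then $\mathbb E[\sum_uz_uc_u]\le3B$.

Consider a job that is not stranded and has budget $b<c_K$. We claim that *at each level $k\ge\kappa$, the slots meeting its window have $\sum z_u\ge1$.* If the job is not diverted, this is case (iii). If it is diverted, one of its groups contains a live leaf trial, and so has ceiling $\xi$. Each ancestor of that group has height at least $\xi$. It is therefore open, or has had a stem trial of mass $\xi$, which is live. This proves the claim.

For each working period, choose a job whose alarm starts it. On one machine these jobs have disjoint windows, since each was released after the previous period ended. We pay for the slots that contain their alarms, first for the jobs that are not stranded.

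- If $b\ge c_K$, the slots of all levels cost at most $2b$. The other three cases have $b<c_K$.
- Take a level $k\ge\kappa$ at which the window is shorter than $\tau_k$. By the claim, the slot containing the alarm or its predecessor has $z_u\ge1/2$. All such slots together cost at most $4\sum_uz_uc_u$. This covers every level above $\kappa$.
- If the window is shorter than $\tau_\kappa$, the minimality of $\kappa$ gives $c_{\kappa-1}\le b$. So the levels below $\kappa$ cost at most $2b$.
- If the window has length at least $\tau_\kappa$, the levels up to $\kappa$ cost at most $2c_\kappa$. Charge $2z_uc_u$ to each level-$\kappa$ slot that meets the window. A slot meets at most two disjoint windows at least as long as itself, so these charges total at most $4\sum_uz_uc_u$.

By (2.4), the budgets sum to at most $D$.

A stranded job contributes at most $2c_K$ on the machine it picks. Let $B_i$ be the part of $B$ on machine $i$. We claim that the mass offered by that machine, multiplied by its $c_K$, is at most $2B_i$. This is immediate if $\kappa=K$. Otherwise, each group offers mass at most the height $h_u$ of its level-$K$ ancestor, and $h_uc_K\le B_i$.

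Since $X_j\ge1$, Lemma 3.3 now bounds the expected contribution of stranded jobs by $4B\sum_j(j+1)^{-2}\le4B$. ∎

*Proof.* [Theorem 3.1] By Lemmas 3.1 and 3.2, Lemma 2.3 applies with $D=O(\log(m\sigma))\,\mathrm{OPT}$. Inequalities (2.4) and (2.5) follow as before.

Lemma 3.2 also supplies the bound on $B$ and inequality (2.7). With these, and since usable trials are live, the proofs of Lemmas 2.5, 2.6 and 2.8 apply unchanged. Lemma 3.4 replaces Lemma 2.7. So (2.9) holds with $L=O(\log n)$ and $\Lambda=33K$. ∎

## 4 Without resource augmentation

Suppose each machine has a convex differentiable power function $f$, with $f(0)=0$ and $sf'(s)\le\Gamma f(s)$ for all $s$, where $\Gamma\ge2$. This says that $\Gamma$ bounds the parameter $\Gamma_f$ of [12]. For $f(s)=s^\alpha$ we may take $\Gamma=\max\{\alpha,2\}$.

**Theorem 4.1.** *For such power functions there are randomized algorithms without extra speed whose competitive ratios are $O(\frac{\Gamma}{\log\Gamma}\log N\log(m\sigma))$ for one sleep state and $O(\frac{\Gamma}{\log\Gamma}(K+\log n)\log(m\sigma))$ for $K$ sleep states.*

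*Proof.* Take $\epsilon=\ln\Gamma/(2\Gamma)$ in Theorem 2.1 or 3.1, and actually run every job at $1+\epsilon$ times the speed of its mode. Only the dynamic energy changes.

Integrating $f'/f\le\Gamma/s$ gives $f((1+\epsilon)s)\le(1+\epsilon)^\Gamma f(s)\le\sqrt\Gamma\,f(s)$. So the dynamic energy is at most $\sqrt\Gamma\sum_je_j=O(\sqrt\Gamma\log(m\sigma))\,\mathrm{OPT}$. Both $\sqrt\Gamma$ and $1/\epsilon$ are $O(\Gamma/\log\Gamma)$. ∎

For unweighted flow time, the hardware parameter $\sigma$ can be removed from the bounds.

**Corollary 4.1.** *With one sleep state, unit weights and $n$ known in advance, Theorems 2.1 and 4.1 hold with $\log(mn)$ in place of $\log(m\sigma)$.*

*Proof.* Simulate the algorithm with static powers $g_i'=\min\{g_i,n\}$ and modes $(p,\,e+(g_i-g_i')p)$. This preserves $\hat e$, does not increase the optimum, and gives $\sigma\le n+2$.

On a machine with $g_i>n$ and $c_i>0$, perform the simulated work of each slot without gaps at the start of the next slot, and sleep otherwise. Every job is delayed by at most $c_i/n$, which adds at most $c_i$ to the flow time of a machine that is used. There is at most one wake-up per slot containing work. By Lemma 2.2(a), both costs are within a constant factor of the simulated energy. The energy spent while working is at most $\sum_j\hat e_j$. The other machines need no change. ∎

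## 5 Almost tight lower bounds

The bounds in this section use one sleep state. They hold for fixed-speed machines and for power functions $s^\alpha$. They apply to algorithms with speed up to 2, including those that postpone dispatching.

**Theorem 5.1.** *Even with unit weights and no static power, so that $\sigma=2$:*

1. *Every deterministic algorithm has competitive ratio $\Omega(m)$.*
2. *Every randomized algorithm has ratio $\Omega\big(\frac{\log n\log m}{\log\log n+\log\log m}\big)$, for large $m,n$ with $\log^2n\le m\le2^n$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time randomized algorithm has ratio $\Omega(\log n\log m)$ on instances with $m=\mathrm{poly}(n)$.*

*Proof.* We reduce from online set cover. Make a machine for each set, with the cost of the set as its wake-up energy. Make a job for each element. It has negligible volume on the machines whose sets contain it, and cannot run elsewhere. Space the releases $\sum_ic_i$ apart. The optimal schedule then costs at most $1+o(1)$ times the optimal cover.

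Given a scheduler, serve an element by simulating it up to the next release and buying the sets of all machines woken so far. If the element is still uncovered, buy any set that contains it. The flow time of its job pays for this set. So lower bounds for online set cover carry over.

For part 1, use unit costs and repeatedly present an element that lies in exactly the sets not yet bought. All $m$ sets are bought, while the last one covers everything. Parts 2 and 3 are the lower bounds for online set cover with $m$ sets and $n$ elements proved by Levin [18] and Korman [16], respectively. ∎

The next bound has a different source. One wake-up can serve jobs that have waited on many different time scales, but an online algorithm cannot tell which jobs will get to share it.

**Theorem 5.2.** *For every large integer $R$ there is a family of instances, with machine-dependent weights, $m=O(\log R)$, $\log n=O(\log^2R)$ and $\log\sigma=\Theta(R\log^2R)$, on which every randomized algorithm has competitive ratio*
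$$\Omega(R)=\Omega\Big(\frac{\log\sigma}{(\log\log\sigma)^2}\Big).$$

*Proof.* Let $m=1+\lceil\log_2R\rceil$, $\beta=(R+2)R^m$ and $c_i=(R/2)^i$. The machines are $0,\dots,m-1$, and machine $i$ has wake-up energy $c_i$.

We define random *blocks* of depth $i$ recursively. Each will have the following property.

(∗) If a job of the block is unfinished when the block ends, and is run on a machine of index at most $i$, then its weighted flow time is at least $c_{i+1}$.

A block of depth 0 has length 1 and releases one job at its start. On machine 0, which has no static power, this job has weight $R$. Its volume there is chosen so that running it alone costs $R/8$ at best.

For $i\ge1$, let $U$ be the maximum length of a block of depth $i-1$, and put $\Delta_k=U\beta^{R+1-k}$. A block of depth $i$ consists of $R$ independent *sub-blocks* of depth $i-1$, in sequence. After the $k$-th sub-block there is, independently with probability $1/4$, a *pause* of length $\Delta_k$. On machine $i$, the jobs of the $k$-th sub-block have weight $c_i/\Delta_k$ and negligible volume. The static power of machine $i$ is $c_i/\Delta_R$. The block ends with a stretch without releases, long enough for (∗) to hold.

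The instance is one block of depth $m-1$. It has $n=R^{m-1}$ and $\sigma=2+\beta^{R-1}$.

*The offline cost.* Let $O_i$ be the expected cost of the following schedule for a block of depth $i$. Serve recursively each sub-block that is followed by a pause. Serve all other jobs with a single wake-up of machine $i$, at the start of the final stretch.

Such a job from sub-block $k$ waits at most $RU+\sum_{k'>k}\Delta_{k'}\le(R+2)\Delta_k/\beta$. So all the waiting costs at most $c_i$, and $O_i\le3c_i+\frac R4O_{i-1}$. Equivalently,
$$\frac{O_i}{c_i}\le3+\frac12\cdot\frac{O_{i-1}}{c_{i-1}}.$$
Since $O_0\le1+R/8$, we get $O_{m-1}\le7c_{m-1}$.

*The online cost.* Fix a deterministic algorithm. Account for half of each wake-up energy when the machine wakes, and half when it next falls asleep.

A block of depth $i$ *leaks* if one of its jobs is unfinished at its end, or if a machine of index above $i$ is awake during it. The *cost* of the block consists of the weighted flow time and dynamic energy of its jobs that finish within it, together with the static and transition energy of machines $1,\dots,i$ during it. The block is *expensive* if its cost is at least $Rc_i/16$.

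We claim that, given any earlier history, a block leaks or is expensive with probability at least $3/4$. A block of depth 0 that does not leak runs its job on machine 0. This costs at least $R/16$, even at speed 2.

For depth $i\ge1$, define a variable $V_k$ for each sub-block:

- $V_k=Rc_{i-1}/16=c_i/8$ if sub-block $k$ is expensive;
- $V_k=c_i/2$ if it is not expensive, leaks, and is followed by a pause;
- $V_k=0$ otherwise.

The pause is independent of everything before it. So by induction, $V_k$ has conditional mean at least $3c_i/32$ given the history before sub-block $k$. By Azuma's inequality, $\sum_kV_k\ge Rc_i/16$ with probability at least $3/4$ when $R$ is large.

It remains to show that a block that does not leak costs at least $\sum_kV_k$. An expensive sub-block supplies its own $V_k$. For a sub-block that leaks and is followed by a pause, consider machine $i$ over the sub-block and the pause.

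- If it changes state, it pays $c_i/2$.
- If it stays awake, it pays at least $(c_i/\Delta_R)\Delta_k\ge c_i$.
- If it stays asleep, the leak must be an unfinished job, since the higher machines are asleep too. That job finishes within the block. On a machine below $i$ it costs at least $c_i$ by (∗). On machine $i$ it has waited through the pause, which also costs $c_i$.

These charges are disjoint for different $k$, and the claim follows.

If the outermost block leaks, then (∗) gives a cost of at least $c_m$. So the expected cost of the algorithm is at least $\frac34Rc_{m-1}/16$, while the expected optimum is at most $7c_{m-1}$. Yao's principle completes the proof. ∎

## References

[1] S. Albers, *Energy-efficient algorithms*, Communications of the ACM 53 (2010).

[2] S. Albers and J. Quedenfeld, *Algorithms for right-sizing heterogeneous data centers*, arXiv:2107.14692, 2021.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, *The online set cover problem*, SIAM Journal on Computing 39 (2009).

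[4] S. Anand, N. Garg, and A. Kumar, *Resource augmentation for weighted flow-time explained by dual fitting*, SODA, 2012.

[5] J. Augustine, S. Irani, and C. Swamy, *Optimal power-down strategies*, SIAM Journal on Computing 37 (2008).

[6] Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi, *Online mixed packing and covering*, SODA, 2013.

[7] Y. Azar, A. Chiplunkar, S. Kutten, and N. Touitou, *Set cover with delay – clairvoyance is not required*, ESA, 2020.

[8] Y. Azar, I. R. Cohen, and D. Panigrahi, *Online covering with convex objectives and applications*, arXiv:1412.3507, 2014.

[9] J. S. Chadha, N. Garg, A. Kumar, and V. N. Muralidhara, *A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation*, STOC, 2009.

[10] S.-H. Chan, T.-W. Lam, L.-K. Lee, C.-M. Liu, and H.-F. Ting, *Sleep management on multiple machines for energy and flow time*, ICALP, 2011.

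[11] S.-H. Chan, T.-W. Lam, L.-K. Lee, and J. Zhu, *Nonclairvoyant sleep management and flow-time scheduling on multiple processors*, SPAA, 2013.

[12] N. R. Devanur and Z. Huang, *Primal dual gives almost optimal energy efficient online algorithms*, SODA, 2014.

[13] A. Gupta, R. Krishnaswamy, and K. Pruhs, *Scalably scheduling power-heterogeneous processors*, ICALP, 2010.

[14] S. Irani, S. Shukla, and R. Gupta, *Algorithms for power savings*, ACM Transactions on Algorithms 3 (2007).

[15] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, *Integral online algorithms for set cover and load balancing with convex objectives*, arXiv:2508.18383, 2025.

[16] S. Korman, *On the use of randomization in the online set cover problem*, Master's thesis, Weizmann Institute of Science, 2004.

[17] T.-W. Lam, L.-K. Lee, H.-F. Ting, I. K. K. To, and P. W. H. Wong, *Sleep with guilt and work faster to minimize flow plus energy*, ICALP, 2009.

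[18] R. Levin, *An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover*, arXiv:2609.20610, 2026.

[19] A. Meyerson, *The parking permit problem*, FOCS, 2005.

[20] K. T. Nguyen, *Lagrangian duality based algorithms in online scheduling*, arXiv:1408.0965, 2014.
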